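# The Universal Approximation Property in $L^\infty$

Claude

*Autonomous unpublished manuscript*

### Existence, Characterization, Representation, and Depth

**Abstract.** Feed-forward networks with a fixed activation function are known to approximate general measurable functions only in senses that tolerate large errors on small sets. We show that they can be norm dense in the non-separable space $L^\infty$. With the strictly increasing activation $\frac12\sum_{i\ge0}4^{-i}\lfloor 2^it\rfloor$, eight hidden layers and $O(m+n\log(1/\epsilon))$ neurons approximate every member of the unit ball of $L^\infty(\mathbb R^m,\mathbb R^n)$ to within $\epsilon$. This size is optimal among monotone activations, up to an absolute constant. The sets that these networks recognize exactly are the finite Boolean combinations of $F_\sigma$ sets. A Borel activation can be paired with a continuous one to give a universal approximator on $L^\infty$ if and only if its discontinuities are dense in some interval. Finally, for $m\ge2$, the least number of hidden layers at which a monotone activation can be universal is exactly four.

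## 1 Introduction

The approximation theory of neural networks rests on the theorems of [2, 6, 12], which give density in spaces of continuous functions. Measurable targets were treated from the start, for convergence in measure [6] and in $L^p$ with $p<\infty$ [5].

Later work strengthened these theorems in three directions. Special activation functions let networks of fixed size approximate every continuous function on a cube [13, 19, 17, 1]. Uniform closures on all of $\mathbb R^m$ were computed in [14] for continuous activations with finite limits at infinity. Closest to our subject, Kolmogorov's superposition theorem [10] was extended to discontinuous targets in [7, 8]. There, however, the outer activation function is chosen anew for each target.

The endpoint $p=\infty$ was taken up by Kratsios [11, Section 4.5]. He noted that no small universal architecture on $L^\infty$ was available, and proposed one built from a directed family of subspaces of the Lipschitz-free space over $L^\infty$. We ask whether the ordinary feed-forward architecture already suffices: *is there one activation function whose networks are dense in $L^\infty$, and what must such a function look like?* We know of no earlier example of such an activation.

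Section 2 fixes the terminology. Section 3 gives an explicit monotone example, characterizes the admissible activations up to a continuous companion, computes what the example represents pointwise, and determines the least possible depth. Section 4 derives optimal size bounds and consequences for classification and uniform approximation. All proofs are in the appendices.

Several ingredients are borrowed. Spreading binary digits into a Cantor set appears in [16, 18], and [18] stores infinitely many bits in a real weight. Relocating bits by one multiplication and a mask is a device from word-level computation [4]. Universal $F_\sigma$ sets are classical [9, §22], as is the finite-difference identity for sums of ridge functions [15]. Radial targets were used to separate depths in [3].

## 2 Background and Preliminaries

### Networks

An *activation function* is a Borel function $\sigma:\mathbb R\to\mathbb R$, defined at every point. A *$\sigma$-network of depth $L\ge1$* is a map
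$$W_{L+1}\circ\sigma\bullet W_L\circ\dots\circ\sigma\bullet W_1,$$
where the $W_j$ are affine and $\bullet$ denotes componentwise composition. Depth thus counts hidden layers. The *size* is the number of hidden neurons.

In a *$(\sigma,\gamma)$-network*, each neuron applies either $\sigma$ or $\gamma$. In a *network with monotone neurons*, each neuron applies its own monotone function $\mathbb R\to\mathbb R$. Since the identity is monotone, this last class allows skip connections.

**Notational Conventions.** The input space $\mathbb R^m$ carries the Euclidean norm $|\cdot|$ and, unless stated otherwise, the Lebesgue measure $\lambda$. The output space $\mathbb R^n$ carries the maximum norm. An $F_\sigma$ set is a countable union of closed sets, and $\mathbb D$ is the set of dyadic rationals. For $t\in\mathbb R$ and $A\subseteq\mathbb N^+$, put
$$A(t)\triangleq\{i\in\mathbb N^+:\lfloor2^it\rfloor\text{ is odd}\},\qquad \langle A\rangle\triangleq\sum_{i\in A}2^{-i},\qquad kA\triangleq\{ki:i\in A\}.$$
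Then $t=\lfloor t\rfloor+\langle A(t)\rangle$, and $A(\langle A\rangle)=A$ unless $A$ is cofinite. Every binary digit is continuous on the Cantor set $\mathcal C\triangleq\{\langle2A\rangle:A\subseteq\mathbb N^+\}$.

**Example 1 (The Dyadic Staircase).** Round $t$ down to $i$ binary places, and average over $i\geq 0$ with weights $2^{-i-1}$. This gives
$$\sigma_\star(t)\triangleq\frac12\sum_{i\ge0}4^{-i}\lfloor2^it\rfloor=\lfloor t\rfloor+\langle2A(t)\rangle.\tag{1}$$
The second formula follows by expanding $\lfloor 2^it\rfloor$ in binary. The function $\sigma_\star$ is strictly increasing, and its set of discontinuities is $\mathbb D$.

### Measure-Theoretic Background

Simple functions are dense in $L^\infty$, and networks of a given depth form a vector space. To prove density, it is therefore enough to realize every Borel indicator almost everywhere at a fixed depth. Only $F_\sigma$ sets need to be considered, because a $\sigma$-finite Borel measure on $\mathbb R^m$ is equivalent to a finite, hence inner regular, one.

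One target serves for most of our lower bounds.

**Example 2 (A Hard Radial Target).** Enumerate the pairs $(I,y)$, where $I$ is a rational interval and $y\in[-1,1]^n$ is rational. For each pair, choose a compact nowhere dense subset of $I$ of positive measure, disjoint from those chosen before. Let $\eta=y$ on this set, let $\eta=0$ off all these sets, and put
$$f_*(x)\triangleq\eta(|x|).$$
Call a Borel set *radially thick* if it meets the sphere $\{|x|=r\}$ in positive surface measure for all $r$ in some open interval. Balls are radially thick. By integration in polar coordinates, the essential range of $f_*$ on a radially thick set is $[-1,1]^n$. Hence a function that is almost everywhere constant on a radially thick set, or continuous on a ball, has $L^\infty$-distance at least $1$ from $f_*$. It does no better than the zero function.

## 3 Main Results

Our first result answers the existence question with the activation of Example 1.

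**Theorem 1 (Existence: A Feed-Forward Universal Approximator on $L^\infty$).** *Let $m,n\in\mathbb N^+$.*

*(i) For every $F_\sigma$ set $E\subseteq\mathbb R^m$, some $\sigma_\star$-network of depth $8$ and size $32m+8$ equals $1_E$ at every point. All its parameters except three biases are independent of $E$.*

*(ii) Let $\mu$ be a $\sigma$-finite Borel measure on $\mathbb R^m$. For every $f\in L^\infty_\mu(\mathbb R^m,\mathbb R^n)$ and $k\in\mathbb N^+$, some $\sigma_\star$-network $g$ of depth $8$ and size $32m+8nk$ satisfies*
$$\|f-g\|_{L^\infty_\mu}\le2^{-k}\|f\|_{L^\infty_\mu}.$$

The dense jumps of $\sigma_\star$ cannot be avoided. The next result shows that, up to a continuous companion, somewhere dense discontinuities play the role in $L^\infty$ that non-polynomiality plays in [12].

**Theorem 2 (Characterization: Somewhere Dense Discontinuities).** *For an activation function $\sigma$ and $m\in\mathbb N^+$, the following are equivalent:*

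*(i) The discontinuities of $\sigma$ are dense in some non-empty open interval.*

*(ii) There is a continuous $\gamma$ for which the $(\sigma,\gamma)$-networks are dense in $L^\infty(\mathbb R^m)$.*

*If (i) holds, then networks of one fixed depth suffice in (ii).*

In particular, threshold and floor activations fail at every depth, and so does every partial sum of (1). The companion $\gamma$ cannot be omitted in general, since $1_{\mathbb Q}$ satisfies (i) while its networks are almost everywhere constant.

We next discard the measure altogether. Let $\mathcal A$ be the Boolean algebra generated by the $F_\sigma$ subsets of $\mathbb R^m$. Let $\mathcal B$ be the closed span of $\{1_E:E\in\mathcal A\}$ in the supremum norm.

**Theorem 3 (Representation: Decision Regions and Uniform Closure).**

*(i) If $\sigma$ has countably many discontinuities and $g$ is a real-valued $\sigma$-network, then $g^{-1}(U)\in\mathcal A$ for every open $U$. If $g$ is also bounded, then $g\in\mathcal B$.*

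*(ii) The function $1_E$ is a $\sigma_\star$-network if and only if $E\in\mathcal A$. A bounded function is a uniform limit of $\sigma_\star$-networks on $\mathbb R^m$ if and only if it lies in $\mathcal B$. In both cases depth $8$ suffices.*

Thus eight layers of $\sigma_\star$ uniformly approximate every bounded function that any monotone activation can approximate at any depth. Other activations need fewer layers for density in $L^\infty$, and the last theorem says how few.

**Theorem 4 (Depth: Two Layers in General, Four for Monotone Activations).** *Let $m\in\mathbb N^+$ and $n=1$.*

*(i) No activation function makes the networks of depth $1$ dense in $L^\infty(\mathbb R^m)$. Some activation function makes those of depth $2$ dense.*

*(ii) Some strictly increasing activation function makes the networks of depth $4$ dense in $L^\infty(\mathbb R^m)$.*

*(iii) If $m\ge2$, then $\|f_*-f\|_{L^\infty}\ge1$ for every network $f$ of depth at most $3$ with monotone neurons. If $m=1$, the same holds at depth at most $2$.*

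Part (iii) places no restriction on the width or the weights, and it allows the activations to be chosen with knowledge of $f_*$.

## 4 Applications

### 4.1 Optimal Approximation Bounds

Let $N(m,n,\epsilon)$ be the least $N$ such that every member of the unit ball of $L^\infty(\mathbb R^m,\mathbb R^n)$ is within $\epsilon$ of a network with at most $N$ monotone neurons.

**Corollary 1 (The Dyadic Staircase has Optimal Size).** *For $0<\epsilon\le1/2$,*
$$\max\{m,\;n\log_3(1/\epsilon)\}\le N(m,n,\epsilon)\le32m+8n\lceil\log_2(1/\epsilon)\rceil .$$

Unlimited depth and trainable monotone activations therefore save at most a constant factor over Theorem 1.

**Remark 1.** These bounds count neurons with exact real parameters. Any density theorem in $L^\infty$ needs such parameters, since no countable family is dense there. We make no claim about training or numerical stability.

### 4.2 Exact Classification

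**Corollary 2 (Bayes Classifiers of Fixed Size).** *For every probability distribution on $\mathbb R^m\times\{0,1\}$, the Bayes risk is attained by a $\sigma_\star$-network of size $32m+8$ in which only three biases depend on the distribution.*

### 4.3 Uniform Approximation on the Entire Input Space

The closures found in [14] are proper subspaces of the bounded continuous functions. For $\sigma_\star$, a bounded continuous target need satisfy no condition at infinity.

**Corollary 3 (Functions of the First Baire Class).** *Every bounded pointwise limit of a sequence of continuous functions on $\mathbb R^m$ is a uniform limit, on all of $\mathbb R^m$, of $\sigma_\star$-networks of depth $8$.*

## 5 Conclusion

The feed-forward architecture has the universal approximation property on $L^\infty$ for an explicit increasing activation, at constant depth and optimal size. Somewhere dense discontinuities are necessary for this property, and they are sufficient in the presence of a suitable continuous activation. For $m\ge2$, monotonicity raises the least universal depth from two to four.

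Two depths remain undetermined. For $m=1$, the least universal depth over monotone activations is three or four. For $\sigma_\star$ itself, we do not know whether eight can be lowered.

## Appendix A: Proofs of Main Results

The network of Theorem 1 writes the answers to all finite questions about the digits of its input into one real number. It then erases the unwanted answers and tests whether finitely many ones remain. The first lemma supplies the last two operations.

**Lemma 1 (Two Gates).** *For every $M\subseteq\mathbb N^+$, the mask $\mathsf m_M(t)\triangleq\langle4(A(t)\cap M)\rangle$ is a $\sigma_\star$-network of depth $2$ and size $4$. So is $1_{\mathbb D}$.*

*Proof.* The series (1) gives $\sigma_\star(t)=\frac12\lfloor t\rfloor+\frac14\sigma_\star(2t)$. Hence
$$\lfloor t\rfloor=2\sigma_\star(t)-\tfrac12\sigma_\star(2t),\qquad s\triangleq\langle2A(t)\rangle=\tfrac12\sigma_\star(2t)-\sigma_\star(t).$$
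Write $A=A(t)$ and $b=\langle2M\rangle$. Then $s+b=\langle2(A\triangle M)\cup(2(A\cap M)-1)\rangle$. This set never contains both $2i-1$ and $2i$, so it is not cofinite. By (1),
$$\sigma_\star(s+b)=\langle4(A\triangle M)\rangle+4\langle4(A\cap M)\rangle,$$
$$\sigma_\star(s)+\sigma_\star(b)=\langle4(A\triangle M)\rangle+2\langle4(A\cap M)\rangle .$$
Subtracting gives
$$\mathsf m_M(t)=\tfrac12\big[\sigma_\star(s+b)-\sigma_\star(s)-\sigma_\star(b)\big].\tag{2}$$

Next, $-\sigma_\star(t)-\sigma_\star(-t)=\frac12\sum_{i\ge0:\,2^it\notin\mathbb Z}4^{-i}$. This equals $2/3$ off $\mathbb D$ and lies in $[0,2/3)$ on $\mathbb D$. Therefore
$$1_{\mathbb D}(t)=-\big\lfloor-\sigma_\star(t)-\sigma_\star(-t)-\tfrac23\big\rfloor.\tag{3}$$
Both (2) and (3) use two layers of two neurons. ∎

For $x\in\mathbb R^m$, put $(t_1,\dots,t_{2m})\triangleq(x,\sqrt2\,x)$. A *literal* is a triple $(k,i,\beta)$ with $1\le k\le2m$, $i\in\mathbb N^+$ and $\beta\in\{0,1\}$. It *holds* at $x$ if $1_{A(t_k)}(i)=\beta$. A *clause* is a non-empty finite conjunction of literals. Fix a list $C_1,C_2,\dots$ in which every clause occurs infinitely often.

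**Lemma 2.** *For every $F_\sigma$ set $E\subseteq\mathbb R^m$ there is $S\subseteq\mathbb N^+$ such that $x\in E$ if and only if $C_j$ holds at $x$ for only finitely many $j\in S$.*

*Proof.* Let $X=(\{0,1\}^{\mathbb N^+})^{2m}$, and let $z(x)\in X$ list the digits of $t_1,\dots,t_{2m}$. Binary evaluation $\pi:X\to(\mathbb R/\mathbb Z)^{2m}$ is continuous. The map $\iota=\pi\circ z$ is $x\mapsto(x,\sqrt2x)\bmod1$, which is continuous and injective. Since $E$ is $\sigma$-compact, $F=\pi^{-1}(\iota(E))$ is $F_\sigma$, and $z^{-1}(F)=E$.

Write $X\setminus F=\bigcap_kU_k$ with $U_k$ open and decreasing. Split each $U_k$ into countably many disjoint cylinders. Each cylinder is described by a clause, and we give all these clauses distinct indices in our list. Let $S$ be the set of these indices. The number of $j\in S$ for which $C_j$ holds at $x$ equals the number of $k$ with $z(x)\in U_k$. It is finite exactly when $z(x)\in F$. ∎

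**Lemma 3 (One Feature Evaluates Every Clause).** *There are a $\sigma_\star$-network $\phi:\mathbb R^m\to\mathbb R$ of depth $4$ and size $32m$, and integers $q_1<q_2<\cdots$, such that $q_j\in A(\phi(x))$ if and only if $C_j$ holds at $x$.*

*Proof.* Partition $\mathbb N^+=P_0\sqcup P_1$ so that each part contains arbitrarily long intervals. For each of the $4m$ *channels* $c=(k,e)\in\{1,\dots,2m\}\times\{0,1\}$, the first two layers compute $u_c=\mathsf m_{P_e}(t_k)$. The non-zero digits of $u_c$ lie in $4P_e$, which has arbitrarily long gaps.

Concatenate the clauses into one sequence of literals $(k_l,i_l,\beta_l)_{l\ge1}$, with $C_j$ occupying an interval $L_j$ of indices. Let $c_l=(k_l,e_l)$, where $i_l\in P_{e_l}$. Let $\delta_l=1$ if literal $l$ fails at $x$, and $\delta_l=0$ otherwise. The number $y_l\triangleq2^{4i_l}u_{c_l}+\beta_l$ satisfies
$$0\le y_l\le2^{4i_l},\qquad y_l\in\delta_l+[0,\tfrac1{15}]+2\mathbb Z .$$
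Starting from $r_0=0$, use the gaps to choose integers $r_l$ with
$$r_l\ge r_{l-1}+4i_l+l+2,\qquad[r_l-r_{l-1},\;r_l+l+2]\cap4P_{e_l}=\emptyset .\tag{4}$$
Then $Y_c\triangleq\sum_{h:\,c_h=c}2^{-r_h}y_h$ is an affine function of $u_c$ whose coefficients do not depend on $x$.

We claim that digit $r_l$ of $Y_{c_l}$ is $\delta_l$. In $2^{r_l}Y_{c_l}$, the term $h=l$ is $y_l$. The other terms are estimated as follows.

- For $h>l$, the term lies in $[0,2^{-h-2}]$ by (4). These terms total at most $1/8$.
- For $h<l$, the term is an even integer plus $2^pu_{c_l}$, where $p=r_l-r_h+4i_h\in[r_l-r_{l-1},r_l]$. The digits of $u_{c_l}$ before the gap in (4) contribute an even integer, and those after it contribute at most $2^{-l-2}$. These remainders total at most $(l-1)2^{-l-2}\le1/8$.

Hence $2^{r_l}Y_{c_l}\in\delta_l+[0,\frac12]+2\mathbb Z$, which proves the claim.

Put $R_c=\{r_l:c_l=c\}$ and $q_j=4r_{\min L_j}-1$. The next two layers compute
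$$\phi\triangleq\sum_j2^{-q_j}-\sum_c\mathsf m_{R_c}(Y_c)=\sum_j\Big(2^{-q_j}-\sum_{l\in L_j}\delta_l2^{-4r_l}\Big).$$
The $j$-th bracket lies in $(0,2^{-q_j}]$, and its non-zero digits lie in the window $[q_j,4r_{\max L_j}]$. Its digit $q_j$ is $1$ exactly when nothing is subtracted, that is, when $C_j$ holds. The windows are disjoint and non-adjacent, so these digits are also those of $\phi$. We used $8m$ masks, which gives the size. ∎

**Proof of Theorem 1.** Take $S$ from Lemma 2 and put $M=\{q_j:j\in S\}$. The number $\langle4B\rangle$ is dyadic exactly when $B$ is finite. By Lemmas 2 and 3,
$$1_E=1_{\mathbb D}\circ\mathsf m_M\circ\phi .$$
By (2) and (3), the set $E$ enters only through the bias $b$ in layer six and the biases $\pm\sigma_\star(b)/2$ in layer seven. This proves (i).

For (ii), we may assume that $f$ is Borel with values in $[-1,1]^n$ and has norm $1$. Each coordinate has an expansion $\sum_{i\ge1}2^{-i}(2\cdot1_{E_i}-1)$ with Borel sets $E_i$. Truncating after $k$ terms costs at most $2^{-k}$. Replace the resulting $nk$ sets by $F_\sigma$ sets equal to them $\mu$-almost everywhere, and apply (i) with one shared copy of $\phi$. ∎

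The next lemma merges several functions into one activation.

**Lemma 4 (Packing).** *Let $e:\mathbb R\to\mathbb R$ be odd and Borel, and let $\tau_1,\dots,\tau_K$ be Borel functions on compact intervals. There is an activation $\gamma$ for which all these functions are $\gamma$-networks of depth $1$ on their domains. If they are all continuous, $\gamma$ can be taken continuous. If they all have locally bounded variation, $\gamma$ can be taken strictly increasing.*

*Proof.* Define $\gamma$ on $[0,1]$ by placing affinely reparametrized copies of the $\tau_k$ on disjoint closed subintervals and interpolating affinely. Extend it evenly to $[-1,1]$, then to $(1,\infty)$ by the recursion
$$\gamma(t+1)-\gamma(t-1)=e(t),$$
and then evenly to $\mathbb R$. Since $e$ is odd, this identity holds for all real $t$. The construction preserves measurability, continuity, and locally bounded variation.

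In the last case, let $V(t)=\operatorname{sign}(t)\operatorname{Var}_{[0,|t|]}\gamma$. Then $\tilde\gamma(t)=\gamma(t)+V(t)+t$ is strictly increasing and $\tilde\gamma(t)+\tilde\gamma(-t)=2\gamma(t)$, so $\tilde\gamma$ can replace $\gamma$. ∎

**Proof of Theorem 2.** Suppose that (i) fails, so that $\sigma$ is continuous on a dense open set $O$. Let $g$ be continuous on a ball $B$. Either $g$ is constant on $B$, or the interval $g(B)$ meets $O$. In both cases $\sigma\circ g$ is continuous on some ball in $B$. By induction over the neurons, every $(\sigma,\gamma)$-network is continuous on some ball. By Example 2, (ii) fails.

Now assume (i). Our $\gamma$ will realize $\tanh$, so we may replace $\sigma$ by $\tanh\circ\,\sigma$, which is bounded and has the same discontinuities. Call a function *admissible* if it is a finite composition of continuous maps between Euclidean spaces and applications of $\sigma$ to coordinates. By Tietze's theorem, the continuous maps need only be defined on closed sets.

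It suffices to find one admissible $\Psi$ on $[-1,1]^m\times\mathcal C$ such that every Borel indicator equals $\Psi(\tanh\bullet x,\theta)$ almost everywhere, for some $\theta$. Indeed, all intermediate values in $\Psi$ are bounded. By [10], a continuous function on a cube is a finite superposition of additions and continuous univariate functions. Apply Lemma 4 to these univariate functions, the identity on a large interval, and $e=\tanh$. This yields $\gamma$, and the depth does not depend on $\theta$.

*Step 1: indicators of closed sets are admissible.* Choose $v_k\to v$ with $|\sigma(v_k)-\sigma(v)|\ge\epsilon>0$. For $i=0,1$, choose a continuous $h_i$ on $[0,1]$ with $h_i(0)=v$ and with $h_i=v_k$ on $[\frac1{k+1},\frac1k]$ whenever $k\equiv i \pmod 2$. For $u\in[0,1]$,
$$1_{\{u>0\}}=\min\Big\{1,\ \epsilon^{-1}\sum_{i=0,1}|\sigma(h_i(u))-\sigma(v)|\Big\}.$$
Apply this to the distance from the closed set, truncated at $1$.

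*Step 2: some admissible $\{0,1\}$-valued function $\Delta$ takes both values densely in a bounded open interval $J$.* For closed $F\subseteq\mathbb R^2$, the set $T_F=\{t:(t,\sigma(t))\in F\}$ has an admissible indicator. We are done if the boundary of some $T_F$ contains an interval. Assume therefore that all these boundaries are nowhere dense.

Every discontinuity of $\sigma$ lies in the boundary of $\{\sigma\le a\}$ for some rational $a$. By Baire's theorem, the continuity points are dense. Let $\Gamma$ be the closure of the graph of $\sigma$ over its continuity points. The set $T_\Gamma$ is dense and has nowhere dense boundary, so its interior is dense. Hence there is an open interval $U\subseteq T_\Gamma$ in which the discontinuities are dense.

Let $q\in U$ be a discontinuity. For some $\epsilon_q>0$, there are points $t$ arbitrarily near $q$ with $|\sigma(t)-\sigma(q)|>\epsilon_q$. Since $U\subseteq T_\Gamma$, they can be taken to be continuity points. So $q$ lies in the closure of the open set
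$$O_q\triangleq\operatorname{int}\{t:|\sigma(t)-\sigma(q)|>\epsilon_q\}.$$
For a pair $p=(q,q')$ of such discontinuities, put $V_p=(O_q\times\mathbb R)\cup(\mathbb R\times O_{q'})$. Every neighbourhood of $p$ contains a path that ends at $p$ and otherwise lies in $V_p$. To obtain one, move the two coordinates alternately along sequences in $O_q$ and $O_{q'}$ converging to $q$ and $q'$. Note that the pairs $p$ are dense in $U^2$.

Let $(s_k)_{k\ge1}$ be a dense sequence of distinct points in $J=(0,1)$, and let $g_0:[0,1]\to U^2$ be constant. Given $g_{k-1}$, modify it inside a closed interval around $s_k$ that avoids $s_1,\dots,s_{k-1}$. An arbitrarily small modification yields a continuous $g_k:[0,1]\to U^2$, a pair $p_k$, and $\rho_k>0$ such that
$$g_k(s_k)=p_k,\qquad g_k(t)\in V_{p_k}\quad\text{for }0<|t-s_k|\le\rho_k.\tag{5}$$
Make the modification at $t$ at most $2^{-k}$, and at most $2^{-k}\operatorname{dist}(g_i(t),\mathbb R^2\setminus V_{p_i})$ whenever $i<k$ and $|t-s_i|\le\rho_i$. This is possible because these distances are bounded below on the modified interval.

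The uniform limit $g$ then satisfies (5) for every $k$. Consequently, each point $(s_k,\sigma\bullet g(s_k))$ is isolated in the graph of $\sigma\bullet g$. Split $\{s_k\}$ into two dense sets, and let $F$ be the closure of this graph over one of them. Then $\Delta(t)=1_F(t,\sigma\bullet g(t))$ is as required.

*Step 3: a parity test.* The sets $\Lambda_i=\{a3^{-k}:k\ge0,\ a\in i+2\mathbb Z\}$, for $i=0,1$, are disjoint, countable, and dense. The back-and-forth method gives an increasing homeomorphism $H:\mathbb R\to J$ carrying each $\Lambda_i$ onto a countable dense subset of $\{\Delta=i\}\cap J$. Thus $\Delta\circ H$ maps any sum of $N$ elements of $\Lambda_1$ to $N\bmod2$.

*Step 4: construction of $\Psi$.* Take the Cantor function, extended by $1$ to $[0,\infty)$. Follow it by an increasing homeomorphism of $[0,1]$ carrying $\mathbb D\cap(0,1)$ onto $\Lambda_1\cap(0,1)$. The result $\kappa$ is continuous, vanishes at $0$, and lies in $\Lambda_1$ almost everywhere. List the open dyadic cubes as $Q_1,Q_2,\dots$, each infinitely often, and put
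$$G(x,S)=\sum_{j\in S}3^{-j}\kappa\big(\operatorname{dist}(x,\mathbb R^m\setminus Q_j)\big).$$
The $j$-th term vanishes off $Q_j$ and lies in $\Lambda_1$ almost everywhere on $Q_j$. The series converges uniformly and its terms have compact support. So $G$ extends to a continuous function of $(\tanh\bullet x,\langle2S\rangle)\in[-1,1]^m\times\mathcal C$. Set $\Psi=\Delta\circ H\circ G$.

Let $E$ be Borel, and let $\nu$ be a probability measure equivalent to $\lambda$. Choose finite unions $E_k$ of dyadic cubes with $E_0=\emptyset$ and $\nu(E\triangle E_k)\le2^{-k}$. Up to a null set, each $E_k\triangle E_{k-1}$ is a finite disjoint union of open dyadic cubes. Give all these cubes distinct indices, forming a set $S$. Since $\sum_{j\in S}\nu(Q_j)<\infty$, almost every $x$ lies in finitely many of them. Their number has parity $\lim_k1_{E_k}(x)=1_E(x)$ almost everywhere. By Step 3, $\Psi(\tanh\bullet x,\langle2S\rangle)=1_E(x)$ almost everywhere. ∎

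**Proof of Theorem 3.** We prove a stronger statement by induction on $N$. Let $X\subseteq\mathbb R^m$ be arbitrary, and let $g_j$ be continuous on $X\times\mathbb R^{j-1}$. Put $y_j=\sigma(g_j(x,y_1,\dots,y_{j-1}))$ for $j\le N$, and $g=g_{N+1}(x,y_1,\dots,y_N)$. We claim that $E=g^{-1}(U)$ is a union of $2^N$ differences of relatively $F_\sigma$ subsets of $X$.

For $N=0$, the set $E$ is relatively open, hence $F_\sigma$. Let $N\ge1$. The sets $X_q=\{g_1=q\}$, with $q$ a discontinuity of $\sigma$, are closed in $X$, disjoint, and countable in number. Let $X'$ be their union. The function $y_1$ is continuous on each $X_q$ and on $X\setminus X'$, so the inductive hypothesis applies on each of these sets. This gives
$$E\cap X_q=\bigcup_{i\le2^{N-1}}F_{q,i}\setminus F'_{q,i},\qquad E\setminus X'=\bigcup_{i\le2^{N-1}}F_i\setminus(F_i'\cup X'),$$
where all the sets $F$ and $F'$ are $F_\sigma$ in $X$, and $F_{q,i},F'_{q,i}\subseteq X_q$. By disjointness,
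$$E\cap X'=\bigcup_{i\le 2^{N-1}}\Big(\bigcup_qF_{q,i}\Big)\setminus\Big(\bigcup_qF'_{q,i}\Big).$$
The claim follows. A bounded function whose sets $\{g>t\}$ all lie in $\mathcal A$ belongs to $\mathcal B$, by discretizing its range. This proves (i), and with it both "only if" statements in (ii).

Conversely, the $F_\sigma$ sets are closed under finite intersections. The span of their indicators is therefore a unital algebra, and so it contains $1_E$ for every $E\in\mathcal A$. By Theorem 1(i), this span consists of $\sigma_\star$-networks of depth $8$. ∎

The lower bounds in Theorem 4 use the following fact.

**(L)** *Suppose that $u_k\to u$ pointwise on a probability space, and that the laws of $u$ and the $u_k$ have uniformly integrable densities on $\mathbb R$. Then $\sigma\circ u_k\to\sigma\circ u$ in measure for every Borel $\sigma$.*

Indeed, by Lusin's theorem, $\sigma$ agrees with a continuous function off a set of arbitrarily small Lebesgue measure.

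**Lemma 5 (Level Sets of Ridge Sums).** *Let $m\ge2$, and let $G(x)=\sum_{j=1}^N\gamma_j(a_j\cdot x)$ with vector-valued Borel $\gamma_j$. If $B$ is an open ball and $Z=\{x\in B:G(x)=c\}$ has positive measure, then $Z$ is radially thick.*

*Proof.* After merging terms, we may assume that the $a_j$ are pairwise non-parallel unit vectors. Let $\xi_j$ be independent and uniformly distributed in the unit ball of $a_j^\perp$, and put $\xi_T=\sum_{j\in T}\xi_j$. The terms indexed by $T$ and $T\cup\{j\}$ cancel in $\gamma_j$, so
$$\sum_{T\subseteq\{1,\dots,N\}}(-1)^{|T|}G(x+\rho\xi_T)=0 .$$
Thus $G(x)=c$ whenever $x+\rho\xi_T\in Z$ for all $T\neq\emptyset$. By the union bound, a point $x\in B$ lies in $Z$ as soon as
$$\mathbb P(x+\rho\xi_T\notin Z)<2^{-N}\quad\text{for all }T\ne\emptyset.\tag{6}$$

Let $B_\rho$ be the ball of radius $\rho$ about a density point of $Z$ in $B$, and let $\rho\to0$. If $|T|\ge2$, then $\xi_T$ is bounded and has an absolutely continuous law on $\mathbb R^m$, because $a_i^\perp+a_j^\perp=\mathbb R^m$ for $i\ne j$. Since $\lambda(B_{(N+1)\rho}\setminus Z)=o(\rho^m)$, the probability in (6) tends to $0$ uniformly over $x\in B_\rho$.

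For $T=\{j\}$, let $\psi_j(t)$ be the $(m-1)$-dimensional measure of $\{y\in B_{2\rho}\setminus Z:a_j\cdot y=t\}$, divided by the volume of an $(m-1)$-ball of radius $\rho$. For $x\in B_\rho$, the probability in (6) is at most $\psi_j(a_j\cdot x)$. By Fubini's theorem,
$$\int_{B_\rho}\psi_j(a_j\cdot x)\,dx\le\lambda(B_{2\rho}\setminus Z)=o(\rho^m).$$
Put $D_j=\{\psi_j<2^{-N}\}$. For small $\rho$, the set
$$Y=\{x\in B_\rho:a_j\cdot x\in D_j\text{ for all }j\}$$
has positive measure by Markov's inequality, and $Y\subseteq Z$ by (6).

Let $\chi\ge0$ be continuous and positive exactly on $B_\rho$, and consider
$$\Theta(r)=\int_{S^{m-1}}\chi(r\omega)\prod_j1_{D_j}(r\,a_j\cdot\omega)\,d\omega,\qquad r>0.$$
Since $m\ge2$, the law of $r\,a_j\cdot\omega$ has a density, which depends continuously on $r$ in $L^1$. By (L), $\Theta$ is continuous. It is not identically zero, because $\lambda(Y)>0$. So $\Theta$ is positive on an interval, and $Y$ is radially thick. ∎

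**Proof of Theorem 4.** *Upper bounds.* Put $d=4m+2$ and $e_0(t)=\langle dA(t)\rangle-\frac12\langle d\mathbb N^+\rangle$. This function is $1$-periodic and increasing on $[0,1)$. For $t\notin\mathbb D$, the set $A(-t)$ is the complement of $A(t)$, so $e_0(-t)=-e_0(t)$. Hence $e(t)=\operatorname{sign}(t)e_0(|t|)$ is odd, has locally bounded variation, and equals $e_0$ off $\mathbb D$. For $S\subseteq\mathbb N^+$, the function
$$y_S(x)=\langle dS\rangle+\sum_{k=1}^{2m}4^{-k}\langle dA(t_k)\rangle$$
is therefore almost everywhere an affine function of $e(t_1),\dots,e(t_{2m})$.

The summands of $y_S$ occupy disjoint sets of even positions. So $y_S(x)\in\mathcal C$, and its digits record $S$ and every $A(t_k)$. The condition "$j\in S$ and $C_j$ holds at $x$" thus says that $y_S(x)$ lies in a clopen subset of $\mathcal C$ depending only on $j$. Extend the indicator of this subset to a Lipschitz map $\chi_j:[0,1]\to[0,1]$. Choose positive integers $n_1<n_2<\cdots$ growing so fast that $\tau=\sum_j4^{-n_j}\chi_j$ is Lipschitz. With $E$ and $S$ as in Lemma 2,
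$$1_E=1_{\mathbb D}\circ\tau\circ y_S .$$
Applying Lemma 4 to $e$ and $1_{\mathbb D}\circ\tau$ gives a Borel activation that is universal at depth $2$. Applying it to $e$, $\tau$, $\sigma_\star|_{[-1,1]}$ and $\lfloor\cdot\rfloor|_{[-1,0]}$, and using (3), gives a strictly increasing activation that is universal at depth $4$.

*Depth one.* Fix $\sigma$. Consider the functions $c_0+\sum_{j\le i}c_j\sigma(a_j\cdot x+b_j)$ on $[0,1]^m$ with all parameters bounded by $i$ and $|a_j|\ge1/i$. Let $K_i$ consist of their truncations to $[-1,1]$. By (L), $K_i$ is compact in $L^1$. The truncation of any network of depth $1$ lies in $K_i$ for all large $i$.

Choose disjoint cubes $\Omega_i\subseteq[0,1]^m$. Rademacher functions tend to $0$ weak-$*$, hence uniformly on compact subsets of $L^1$. So there is a Borel $f:\mathbb R^m\to\{\pm1\}$ with
$$\Big|\int_{\Omega_i}fg\Big|<\lambda(\Omega_i)/i\qquad\text{for all } i \text{ and all } g\in K_i.$$
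If a network were within $1-\delta$ of $f$ for some $\delta>0$, its truncation $g$ would satisfy $fg\ge\delta$ almost everywhere. This contradicts the last display for large $i$.

*Depth three.* Let $m\ge2$, let $\Omega$ be the open unit ball, and suppose that $\|f-f_*\|_{L^\infty(\Omega)}<1$. After padding with identity layers, write
$$f=c_0+\sum_lc_l\tau_l(h_l),\qquad h_l=b_l+\sum_kw_{lk}\sigma_k(g_k).$$
Here $\tau_l$ and $\sigma_k$ are monotone, and each $g_k$ is a finite sum of ridge functions that is continuous off countably many hyperplanes.

The $h_l$ are bounded on $\Omega$. Replace each $\tau_l$ by $\delta\lfloor\tau_l/\delta\rfloor$, with $\delta$ small enough to keep the error below $1$. On $\Omega$, the function $f$ is then determined by the truth values of finitely many strict inequalities of the form $h_l>t$ or $h_l<t$.

Choose a maximal set $K$ of indices for which $(g_k)_{k\in K}$ has a level set $Z$ in $\Omega$ of positive measure. We allow $K=\emptyset$, with $Z=\Omega$. For $k\notin K$, maximality implies that every level set of $g_k$ meets $Z$ in a null set. So, almost everywhere on $Z$, the value of $g_k$ avoids the countably many jumps of $\sigma_k$. For $k\in K$, the function $\sigma_k(g_k)$ is constant on $Z$. Hence every $h_l|_Z$ is continuous at almost every point of $Z$.

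Let $Z'$ be the set of common continuity points that lie in the support of $\lambda|_Z$. It has full measure in $Z$. Choose $x\in Z'$ satisfying as many of the strict inequalities as possible. They persist on $Z\cap B$ for some ball $B\subseteq\Omega$ about $x$, and by the choice of $x$ no further inequality holds anywhere on $Z'\cap B$. So $f$ is almost everywhere constant on $Z\cap B$, which has positive measure. By Lemma 5 this set is radially thick, contradicting Example 2.

For $m=1$ and depth $2$, the inputs $h_l$ of the last hidden layer are themselves continuous almost everywhere. The same argument with $Z=\Omega$ makes $f$ almost everywhere constant on an interval, which again contradicts Example 2. ∎

## Appendix B: Proofs of the Applications

**Proof of Corollary 1.** The upper bound is Theorem 1(ii). For the lower bound, let $g$ have $N$ monotone neurons and satisfy $\|g-f_*\|_{L^\infty}\le\epsilon$.

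Fix $y\in[-1,1]^n$. By Example 2, there are $x_i\to0$ with $f_*(x_i)\to y$ and $\|g(x_i)-f_*(x_i)\|\le\epsilon$. Pass to a subsequence along which the input of each neuron converges and stays strictly below, equal to, or strictly above its limit. The neuron's output then tends to the left limit, the value, or the right limit of its activation there. By induction over the layers, these $N$ ternary choices determine $\lim_i g(x_i)$. Hence $3^N$ cubes of side $2\epsilon$ cover $[-1,1]^n$, which gives $N\ge n\log_3(1/\epsilon)$.

If the first layer had fewer than $m$ neurons, then $g$ would be constant along all lines in some direction. On every line, $f_*$ has essential range $[-1,1]^n$. Fubini's theorem would then give $\epsilon\ge1$. Thus $N\ge m$. ∎

**Proof of Corollary 2.** A Bayes classifier is the indicator of a Borel set. This set agrees with an $F_\sigma$ set almost surely under the law of the input. Apply Theorem 1(i). ∎

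**Proof of Corollary 3.** If $f=\lim_if_i$ with each $f_i$ continuous, then
$$\{f>t\}=\bigcup_{k,N}\bigcap_{i\ge N}\{f_i\ge t+1/k\}$$
is $F_\sigma$ for every $t$. Since $f$ is bounded, it lies in $\mathcal B$, and Theorem 3(ii) applies. ∎
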